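# Optimal Values in Flat Weighted Timed Concurrent Constraint Programs: Ackermann-Completeness under Interleaving, Undecidability under Maximal Parallelism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The languages *tsccp* and *tsccp-i* add a discrete clock to soft concurrent constraint programming, under maximal parallelism and under interleaving respectively. Both have correct compositional semantics. We determine how far their observables can be analysed when processes are *flat*: they have no hiding, one finite-domain variable, and integer costs. We ask whether a given value can be optimal in a final store. Without time, this problem is NP-complete. For *tsccp-i* it is Ackermann-complete, already for processes that never read the store and whose time-outs are at most 2. For such processes the constant 2 is best possible, since time-outs of length at most 1 give effectively semilinear observables. For *tsccp* the problem is undecidable as soon as agents may test one signal that is raised once. These bounds come with exact characterizations. In the three cases, the sets of cost vectors that can accompany a tie between two values are precisely the semilinear sets, the Petri net sets, and the recursively enumerable sets.

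## 1 Introduction

Agents that negotiate usually act under deadlines, and what they produce is a ranking of alternatives. In a procurement auction, for instance, several agents add their costs to each offer, and the cheapest offer wins. The designer of such a protocol would like to know whether a given offer can ever win, and whether two protocols can produce the same final costs.

Bistarelli et al. (2015) proposed two languages for these interactions. They combine timed concurrent constraint programming (de Boer et al. 2000) with soft concurrent constraint programming (Bistarelli et al. 2006). In *tsccp*, all enabled agents move at every instant. In *tsccp-i*, one agent moves while the timers of the others run down. For each language they give a compositional denotational model from which the observables, that is, the final stores, can be recovered.

A natural improvement would be an effective version of these models: a finite description, computed from the program, that answers the designer's questions. In this paper we find the exact limits of such an improvement for *flat* weighted processes. These may recurse and fork, but they share a single finite-domain variable and cannot create others. Each of their tests on the store changes its outcome at most once, so only a bounded amount of information passes through the store.

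We study *possible optimality*, which asks whether a given value has least cost in some final store. We also study *tie sets*, which collect the costs of designated values in the final stores where two other values cost the same. A flat process is *blind* if it never tests the store. The results are as follows.

| Flat processes | Tie sets, exactly | Possible optimality | Equality of observables |
|---|---|---|---|
| untimed | semilinear sets | NP-complete | decidable |
| blind *tsccp-i*, time-outs ≤ 1 | semilinear sets | decidable | decidable |
| blind *tsccp-i*, time-outs ≤ 2 | Petri sets | Ackermann-complete | undecidable |
| all of *tsccp-i* | Petri sets | Ackermann-complete | undecidable |
| blind *tsccp* | semilinear sets | decidable | decidable |
| *tsccp*, already with one signal | r.e. sets | r.e.-complete | undecidable |

The first and fifth rows follow routinely from known results. The other rows are our contribution. For flat *tsccp*, no computable description of the denotations can decide possible optimality. For flat *tsccp-i*, a Petri net describes the observables, but no method answers the question in primitive recursive time.

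The third row may be unexpected, since blind agents exchange no constraints at all. They interact only by competing for the processor. Moreover, a time-out on a true guard bounds a delay from one side only: its first branch gives an upper bound, and its second a lower bound. We use the soft store to obtain exact delays. A tie between two costs certifies that every lower bound was met with equality, and this forces the agents to synchronize in pairs.

Section 2 fixes the notation, and Section 3 treats the routine cases. Section 4 introduces the programming idioms used in Section 5 to characterize *tsccp-i*. Section 6 shows that time-outs of length 1 do not suffice for blind processes. Section 7 characterizes *tsccp*, and Section 8 draws the consequences for expressiveness and equivalence. Sections 9 and 10 discuss related and future work.

## 2 Background

### 2.1 Weighted Constraints

We use the weighted semiring $\langle \mathbb N\cup\{\infty\},\min,+,\infty,0\rangle$ and one variable $x$ over a finite domain $D$. A constraint is a cost vector in $(\mathbb N\cup\{\infty\})^D$, and combination is addition. All inequalities below are numerical and componentwise. A store $\sigma$ entails $c$ iff $\sigma\ge c$. We write $\mathit{true}$ for the zero vector and $e_y$ for the unit vector of $y\in D$.

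Actions carry thresholds. A store $\sigma$ *fails* a valued threshold $\theta$ if $\min_y\sigma(y)>\theta$. It fails a pointwise threshold $\phi$ if $\sigma\ge\phi$ and $\sigma\neq\phi$. Otherwise it *passes*. The threshold $\infty$ is *trivial*, since every store passes it, and we omit it from programs.

### 2.2 Flat Processes

**Definition 1 (Flat processes).** A process is *flat* if it has no hiding and its only variable is $x$, which is the parameter of every procedure and is left implicit. A flat process is *blind* if its thresholds are trivial and its guards are all $\mathit{true}$. It has *one signal* if its thresholds are trivial and every guard is either $\mathit{true}$ or one fixed constraint $\mathit{stop}$ with values in $\{0,\infty\}$.

Ignoring occurrences of **success**, a flat agent is a parallel composition of *threads*. In *tsccp-i*, rules Q1–Q19 of Bistarelli et al. (2015) amount to the following. At each step one thread is selected and makes one of these moves.

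- $\mathbf{tell}(c)\to A$ adds $c$ to the store and becomes $A$, provided the new store passes its threshold.
- $\sum_i\mathbf{ask}(c_i)\to A_i$ becomes some $A_i$, provided the store entails $c_i$ and passes the threshold of that branch.
- A procedure call becomes the body of the procedure.
- For $t>0$, $\mathbf{askp}_t(c)?A{:}B$ becomes $B$ if the store fails its threshold. Otherwise it becomes $A$ if $c$ is entailed, and $\mathbf{askp}_{t-1}(c)?A{:}B$ if not.
- $\mathbf{askp}_0(c)?A{:}B$ becomes $B$.

In the same step, every unselected thread $\mathbf{askp}_t$ with $t>0$ has its index decreased by one, whether or not its guard is entailed (rules Q5, Q13 and Q18). The indices $t$ in a program are its *time-outs*. A *tsccp-i* process without **askp** is *untimed*.

In *tsccp* (rules R1–R17), all threads that can move do so simultaneously. They test the same store, and all their constraints are added. The construct **askp** is replaced by $\mathbf{now}\ c\ \mathbf{then}\ A\ \mathbf{else}\ B$. If its threshold is passed, it selects $A$ when $c$ is entailed and $B$ otherwise. The selected branch makes its first step in the same instant, if it can.

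In both languages, a *successful computation* starts with the store $\mathit{true}$ and ends with no threads. We regard $x$ as free in the initial agent, so the set $\mathcal O(P)$ of observables consists of the final stores of successful computations. We abbreviate $\mathbf{tell}(c)\to\mathbf{success}$ to $\mathbf{tell}(c)$, and $\mathbf{ask}(\mathit{true})\to A+\mathbf{ask}(\mathit{true})\to B$ to $A\oplus B$.

**Definition 2 (Possible optimality and tie sets).** *Possible optimality* asks, given a flat process $P$ and $y\in D$, whether some $\gamma\in\mathcal O(P)$ satisfies $\gamma(y)\le\gamma(y')$ for all $y'\in D$. If $D$ contains distinct values $a,b,1,\dots,k$, the *tie set* of $P$ is
$$\mathrm{Tie}(P)=\{(\gamma(1),\dots,\gamma(k))\in\mathbb N^k\mid\gamma\in\mathcal O(P),\ \gamma(a)=\gamma(b)\}.$$

### 2.3 Sets of Vectors and Counter Machines

A *semilinear* set is a finite union of sets $z_0+\mathbb Nz_1+\dots+\mathbb Nz_r\subseteq\mathbb N^k$. These are effectively the sets definable in Presburger arithmetic (Ginsburg and Spanier 1966). The vectors of letter counts of a context-free language form an effectively semilinear set, and every semilinear set arises in this way from a regular language (Parikh 1966).

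A *counter machine* has finitely many states, among them $q_{in}$ and $q_{fin}$, and $d\ge1$ counters ranging over $\mathbb N$. Its transitions have the form $(q,\mathit{op},q')$, where $\mathit{op}$ is one of
$$\mathit{inc}_i,\quad \mathit{dec}_i,\quad \mathit{zero}_i\quad(1\le i\le d),\qquad \mathit{out}_j\quad(1\le j\le k),\qquad \mathit{nop}.$$
An *accepting run* leads from $q_{in}$ to $q_{fin}$, with all counters zero at both ends. Its *output* is the vector in $\mathbb N^k$ that counts the operations $\mathit{out}_j$. Every recursively enumerable (r.e.) subset of $\mathbb N^k$ is the output set of a counter machine (Minsky 1967).

A machine without zero tests is a *vector addition system with states* (VASS), and we call its output set a *Petri set*. Whether a VASS has an accepting run is Ackermann-complete under primitive recursive reductions. The upper bound is due to Leroux and Schmitz (2019), and the lower bound to Czerwiński and Orlikowski (2021) and Leroux (2021).

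Petri sets are effectively closed under products, by running two machines in sequence. They are also closed under images by semilinear relations. To see this, keep the outputs in new counters, and then generate a pair of the relation, subtracting its first component and emitting its second. Hence Petri sets are closed under intersection, and membership in a Petri set is decidable.

Let $c_1,\dots,c_m$ be the constraints told in $P$. We denote by $\mathcal N(P)\subseteq\mathbb N^m$ the set of *tell counts* of successful computations, which record how often each $c_i$ is told. With $0\cdot\infty=0$, we have
$$\mathcal O(P)=\Big\{\sum_i n_ic_i\ \Big|\ n\in\mathcal N(P)\Big\}.$$
Comparisons between final costs are quantifier-free Presburger conditions on $n$. Therefore $\mathrm{Tie}(P)$ is the image of $\mathcal N(P)$ under a semilinear relation, and possible optimality asks whether $\mathcal N(P)$ meets a semilinear set.

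## 3 Untimed Processes and Blind *tsccp* Processes

The *tests* of $P$ are the conditions "$\sigma$ entails $c$", "$\sigma$ fails the threshold" and "$\sigma+c$ fails the threshold" that occur in its actions. Each test, once true, remains true when $\sigma$ increases.

We use the following theorem of Esparza (1997). In a commutative context-free grammar, a multiset of productions can be applied in some order to a multiset $\mu$ of nonterminals iff two conditions hold: the resulting multiplicities are nonnegative, and the left side of each production used is reachable from an element of $\mu$ through productions used.

**Proposition 1.** *For untimed flat processes and for blind tsccp processes, $\mathcal N(P)$ is effectively semilinear, and the tie sets are exactly the semilinear sets. Possible optimality is NP-complete for untimed flat processes.*

*Proof.* In a blind *tsccp* process, no thread is ever blocked and **now** always selects its first branch. Successful computations are thus the level-by-level executions of the finite derivation trees of a context-free grammar, and Parikh's theorem applies.

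Let $P$ be untimed, with $\ell$ tests. At most $\ell$ steps of a computation change the value of a test, and they cut it into at most $\ell+1$ segments. If the tests have the same values at both ends of a segment, they have those values throughout, in whatever order its steps are taken. A segment is therefore a derivation in the commutative grammar of the moves enabled by these values.

Guess the cutting steps and, for each segment, the values of the tests, the set of moves used and the set of threads initially present. Check the reachability condition of Esparza's theorem on these sets. The remaining requirements form an existential Presburger formula of polynomial size in the numbers of moves and threads. This gives semilinearity and membership in NP.

For hardness, take $D=\{a,b,o\}$ and put
$$u_a=2e_a+e_o,\qquad u_b=2e_b+e_o. \tag{1}$$
In the store $Lu_a+Ru_b$ the three values cost $2L$, $2R$ and $L+R$, so $o$ is optimal iff $L=R$. An instance $w_1,\dots,w_n$ of Partition reduces to the process that tells either $w_iu_a$ or $w_iu_b$ for each $i$.

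Finally, every semilinear set is the tie set of a blind sequential process without timing constructs. It chooses a linear component, tells its base vector and then loops over its periods. ∎

## 4 Programming Idioms for *tsccp-i*

The *gap* of a thread is the number of steps strictly between the step that creates it and the step that selects it. Initial threads are created at step 0. When $\mathbf{askp}_t(\mathit{true})?A{:}B$ is selected with gap $g$, its index is $\max(t-g,0)$. Hence
$$\mathbf{askp}_t(\mathit{true})?A{:}B\ \text{ becomes } A \text{ if } g<t,\text{ and } B \text{ if } g\ge t. \tag{2}$$

**Early and late actions.** Declare $\Omega::\Omega$, a procedure whose call cannot become a thread in a successful computation. Put
$$\mathbf{early}_t\to A\ \equiv\ \mathbf{askp}_t(\mathit{true})?A{:}\Omega,\qquad \mathbf{late}_t\to A\ \equiv\ \mathbf{askp}_t(\mathit{true})?\Omega{:}A.$$
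By (2), $\mathbf{early}_t$ requires a gap of at most $t-1$, and $\mathbf{late}_t$ requires a gap of at least $t$.

**Workers and windows.** Fix $d\ge1$. For $1\le i,r\le d$, let $h_{ir}=2$ if $r=i$, and $h_{ir}=1$ otherwise. Define
$$\begin{aligned}
W_i&\equiv\mathbf{ask}(\mathit{true})\to\mathbf{early}_{3-h_{i1}}\to\cdots\to\mathbf{early}_{3-h_{id}}\to\mathbf{success},\\
H_i(A)&\equiv\mathbf{tell}(e_b)\to\mathbf{late}_{h_{i1}}\to\cdots\to\mathbf{late}_{h_{id}}\to A.
\end{aligned}$$
The *worker* $W_i$ may wait for any length of time and then makes $d+1$ steps. At most one other step may separate two successive ones, and its steps $i$ and $i+1$ must be adjacent.

A *window of type $i$* is the stretch of a computation from the **tell** of $H_i$ to its last **late** step. Its gaps contain at least $\sum_rh_{ir}=d+1$ steps of other threads. We call the window *exact* if they contain precisely $d+1$. In that case the $r$-th gap has length $h_{ir}$. Among the $d+1$ foreign steps, those numbered $r$ and $r+1$ are then adjacent if $r=i$, and separated by one step otherwise.

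**Example 1 (Timelines).** For $d=3$, write `H` for a step of $H_i$ and `w` for any other step. The exact windows are:

```
type 1:   H w w H w H w H
type 2:   H w H w w H w H
type 3:   H w H w H w w H
```

As the example illustrates, for every $d$ the worker $W_j$ can fill an exact window of type $i$ iff $j=i$.

## 5 The Observables of Flat *tsccp-i* Processes

### 5.1 From VASS to Processes

Let $V$ be a VASS and let $D=\{a,b,1,\dots,k\}$. The process $P_V$ has initial agent $p_{q_{in}}$ and, for each state $q$, the declaration
$$p_q::\sum_{(q,\mathit{op},q')}\mathbf{ask}(\mathit{true})\to[\mathit{op}](p_{q'}),$$
where
$$\begin{aligned}
[\mathit{inc}_i](A)&\equiv\mathbf{tell}(e_a)\to(W_i\parallel A), & [\mathit{dec}_i](A)&\equiv H_i(A),\\
[\mathit{out}_j](A)&\equiv\mathbf{tell}(e_j)\to A, & [\mathit{nop}](A)&\equiv A.
\end{aligned}$$
The sum for $q_{fin}$ has the additional branch $\mathbf{ask}(\mathit{true})\to\mathbf{success}$, and an empty sum stands for $\Omega$. The process is blind and its time-outs are at most 2.

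**Lemma 1.** *Every $\gamma\in\mathcal O(P_V)$ satisfies $\gamma(a)\ge\gamma(b)$. The store with $\gamma(a)=\gamma(b)=n$ and $(\gamma(1),\dots,\gamma(k))=z$ is observable iff $V$ has an accepting run with $n$ increments and output $z$.*

*Proof.* Apart from the workers there is at most one thread at any time, which we call the *controller*. In a successful computation it follows a path of $V$ from $q_{in}$ to $q_{fin}$. It creates $\gamma(a)$ workers and executes $\gamma(b)$ disjoint windows. The workers make $(d+1)\gamma(a)$ steps in all, and each window contains at least $d+1$ of these. Hence $\gamma(a)\ge\gamma(b)$.

Suppose that equality holds. Then every window is exact, and every worker step lies in a window. Worker steps in different windows are separated by at least two controller steps, namely the last step of one window and the first step of the other. A worker tolerates only one intervening step, so it lies in a single window. Having $d+1$ steps, it fills that window, and its type is therefore the type of the window.

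We obtain a type-preserving bijection between workers and windows. A worker is created by a controller step that precedes all its own steps and lies outside every window. It is thus created before its window begins. So each $\mathit{dec}_i$ on the path is matched with a distinct earlier $\mathit{inc}_i$, and each $\mathit{inc}_i$ is matched. The path is an accepting run, with the stated increments and output.

Conversely, let the controller follow an accepting run. Between operations, the number of waiting copies of $W_i$ will equal counter $i$. At each $\mathit{dec}_i$, schedule one such copy so that it fills an exact window. All requirements on gaps are met, and no worker remains at the end. ∎

### 5.2 From Processes to VASS

**Lemma 2.** *For every flat tsccp-i process $P$, a VASS with output set $\mathcal N(P)$ can be computed in elementary time.*

*Proof.* Let $K\ge1$ exceed every finite cost and threshold entry in $P$. Truncate each tell count at $K$. Each coordinate of the store computed from the truncated counts either equals the true coordinate, or both are finite and at least $K$. The truncated counts therefore determine all tests.

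Every thread is a subterm of $P$, possibly with its outermost time-out decreased, so there are finitely many kinds of thread. Call a thread *running* if it is an $\mathbf{askp}_t$ with $t>0$. A step creates at most $|P|$ threads, and a thread stops running within $t_{\max}$ steps, where $t_{\max}$ is the largest time-out. Thus at most $|P|\,t_{\max}$ threads are running at once.

The VASS keeps the truncated counts and the multiset of running threads in its state. It has one counter for each other kind of thread. After loading the initial threads, it simulates each step as follows.

1. It chooses an enabled move and removes the selected thread, either from the state or by a decrement.
2. It decreases the indices of the remaining running threads, and transfers to the counters those that reach 0.
3. It adds the threads created by the move.
4. If the move tells $c_i$, it performs $\mathit{out}_i$ and updates the truncated count.

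Between steps it may enter $q_{fin}$ if no thread is running. Acceptance then requires that no other thread remains. ∎

The weighted semiring is needed here only to compute $K$. Over any c-semiring, each test defines an upward-closed set of tell counts, and Dickson's lemma provides a suitable $K$. So $\mathcal N(P)$ is a Petri set whichever semiring is chosen.

**Theorem 1 (Interleaving).** *The tie sets of flat tsccp-i processes are exactly the Petri sets, and possible optimality for these processes is Ackermann-complete. Both statements remain true for blind processes with time-outs at most 2. Hardness holds for such processes with $|D|=2$.*

*Proof.* Lemma 2 and the closure properties of Section 2.3 show that tie sets are Petri sets. They also reduce possible optimality, in primitive recursive time, to the existence of an accepting run. By Lemma 1, $\mathrm{Tie}(P_V)$ is the output set of $V$. For $k=0$, the same lemma shows that $a$ is optimal in some observable of $P_V$ iff $V$ has an accepting run. ∎

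## 6 Blind *tsccp-i* Processes with Time-outs of Length One

We now show that the constant 2 in Theorem 1 cannot be lowered for blind processes. We first need a lemma on scheduling trees.

Consider a finite rooted tree in which some edges are *marked*. An ordering of its nodes is *admissible* if parents precede their children and the two ends of a marked edge are never consecutive. Let $n(v)$ be the size of the subtree rooted at $v$. Two nodes are *incomparable* if neither lies in the subtree of the other. Define the *slack* of $v$ by
$$\mathit{sl}(v)=\#\{\text{nodes incomparable with }v\}-\#\{\text{marked edges between the root and }v\}.$$
A node $v$ is *safe* if $\mathit{sl}(v)\ge n(v)-1$. It is *blocked* if it has children and all the edges to them are marked.

**Lemma 3.** *A tree with at least two nodes has an admissible ordering iff it has a node $v$ such that:*

1. *$v$ is not safe, but all its children are safe;*
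2. *every blocked node $u$ on the path from the root to $v$, ends included, has $\mathit{sl}(u)\ge1$.*

*Proof.* Suppose that an admissible ordering exists. The root has slack 0 and is not safe, so a deepest unsafe node $v$ satisfies condition 1. Let $u$ be any blocked node. Each marked edge between the root and $u$ has some node listed strictly between its ends. These nodes are distinct, precede $u$, and are incomparable with $u$. The node listed immediately after $u$ is neither a child of $u$ nor a deeper descendant, so it is incomparable with $u$ too. Hence $\mathit{sl}(u)\ge1$.

Conversely, let $v_0,\dots,v_r=v$ be the path from the root. We list these nodes in order, inserting one node from outside the path for each marked edge. When $v_j$ has just been listed, all inserted nodes will be incomparable with it. Thus exactly $\mathit{sl}(v_j)$ nodes incomparable with $v_j$ are still unlisted.

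Suppose that the edge to $v_{j+1}$ is marked. If $\mathit{sl}(v_j)\ge1$, insert a topmost unlisted node incomparable with $v_j$. Its parent is already listed and is not $v_j$. Otherwise $v_j$ is not blocked, by condition 2, and we insert a child joined to it by an unmarked edge. In either case $v_{j+1}$ may come next.

Once $v$ is listed, divide the remaining nodes into groups. One group consists of the $\mathit{sl}(v)\ge0$ unlisted nodes incomparable with $v$. The others are the subtrees of the children of $v$. No edge joins different groups, and their total size is $M=\mathit{sl}(v)+n(v)-1$.

Since $v$ is not safe, $2\,\mathit{sl}(v)<M$. For a child $w$, let $m_w=1$ if its edge is marked, and $m_w=0$ otherwise. Then $\mathit{sl}(w)=M-n(w)-m_w$, and since $w$ is safe,
$$2n(w)\le M+1-m_w.$$

We list each group from the top down. It suffices to interleave the groups so that consecutive nodes come from different groups, without starting in the subtree of a child with $m_w=1$.

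If some group has size $(M+1)/2$, it is the subtree of a child with $m_w=0$, and we give it the odd positions. Otherwise every group has size at most $M/2$. The group names, with their multiplicities, can then be arranged in a cycle with no equal neighbours. This is trivial for $M=2$, and for $M\ge3$ it is Dirac's theorem applied to the complete multipartite graph. By condition 2, either the first group is nonempty or some child has $m_w=0$. We start the cycle at that group. ∎

**Theorem 2 (Time-outs of length one).** *If $P$ is a blind tsccp-i process with time-outs at most 1, then $\mathcal N(P)$ is effectively semilinear. The tie sets of such processes are exactly the semilinear sets.*

*Proof.* The steps of a successful computation form a tree. Its root is step 0, and the parent of a step is the step that created the selected thread. Label each node with its thread and move. We obtain a derivation tree of a context-free grammar read off from $P$, in which an $\mathbf{askp}_1$ may take either branch.

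Call the edge into an $\mathbf{askp}_1$ step *tight* if the step takes the first branch, and mark it if the step takes the second. Since $P$ is blind, (2) gives the only restrictions on scheduling. An ordering of a derivation tree with parents first is a computation iff the ends of tight edges are consecutive and the ends of marked edges are not.

Discard trees in which a node has two tight edges to children. The tight edges then form disjoint paths. After its first node, such a path runs through syntactically nested **askp** agents, so its length is bounded by $|P|$. Contract each maximal tight path to a single node. Keep the marks on the edges that leave its last node, and drop those on edges that leave its earlier nodes, since these are automatically respected.

The contracted trees are again the derivation trees of a finite grammar. A production specifies the tell count of a node, the nonterminals of its children and the marks on its edges. The set $\mathcal N(P)$ consists of the total tell counts of those trees that have an admissible ordering. One-node trees contribute finitely many vectors, and for the others we apply Lemma 3.

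For a nonterminal $Y$, let $S_Y$ be the set of pairs (tell count, size) of all derivation trees rooted at $Y$. By Parikh's theorem, $S_Y$ is semilinear and is the set of letter counts of a finite automaton.

We construct a one-counter automaton that guesses the path from the root to $v$. Its counter holds the slack of the current node. At each node it chooses a production and emits its tell count. If the node is blocked, it checks that the counter is positive. At a node other than $v$ it then does the following.

- It chooses the next node of the path among the children.
- For each other child, of nonterminal $Y$, it runs the automaton for $S_Y$, emitting the tell count and adding the size to the counter.
- It decrements the counter if the edge to the next node is marked.

This decrement is always possible, because a node with slack 0 that passed the check has a further, unmarked, edge. At $v$ the automaton empties the counter, emitting a special letter for each unit.

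Fix the production used at $v$. One-counter languages are context-free, so the emitted vectors form a semilinear set. They are exactly the pairs (tell count outside the subtrees of the children of $v$, $\mathit{sl}(v)$) compatible with condition 2. The boundedly many children $w$ of $v$ contribute independent elements of the sets $S_Y$. Condition 1 is a system of linear inequalities in $\mathit{sl}(v)$ and the sizes $n(w)$. Hence $\mathcal N(P)$ is effectively Presburger-definable.

The last claim follows as in Proposition 1. ∎

## 7 The Observables of Flat *tsccp* Processes

Under maximal parallelism, one signal lets unboundedly many agents stop at the same instant. We use this to express reachability in an infinite graph by a single equation.

### 7.1 Runs as Solutions of One Equation

Fix a counter machine with states $0,\dots,N-1$. By adding zero tests and a new final state, we may assume that $q_{fin}$ can be reached only with all counters zero. Let $\pi_1,\dots,\pi_d$ be distinct odd primes. We encode the counter values $z_1,\dots,z_d$ after $n$ transitions by $m=2^n\prod_i\pi_i^{z_i}$.

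Form a graph whose vertices are the pairs $(q,m)$ with $m\ge1$, identified with the numbers $Nm+q$. Each transition $(q,\mathit{op},q')$ gives one or more *families* of edges $(q,m)\to(q',m')$, indexed by $t\in\mathbb N$:

| $\mathit{op}$ | $m$ | $m'$ |
|---|---|---|
| $\mathit{inc}_i$ | $t+1$ | $2\pi_i(t+1)$ |
| $\mathit{dec}_i$ | $\pi_i(t+1)$ | $2(t+1)$ |
| $\mathit{zero}_i$, one family for each $0<r<\pi_i$ | $\pi_it+r$ | $2(\pi_it+r)$ |
| $\mathit{out}_j$ or $\mathit{nop}$ | $t+1$ | $2(t+1)$ |

One more family consists of *exit edges*, which have source $(q_{fin},t+1)$ and no target.

The graph is acyclic, because the exponent of 2 in $m$ increases along every edge that has a target. Let $v_0=(q_{in},1)$. The accepting runs correspond exactly to the paths from $v_0$ that end with an exit edge, which we call *accepting paths*.

Number the families $f=1,\dots,I$. The edge $(f,t)$ has source $\alpha_ft+\beta_f$ and, unless it is an exit edge, target $\alpha'_ft+\beta'_f$. All coefficients are natural numbers. Put $B=I+2$, and for a finite set $E$ of edges define
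$$L(E)=\sum_{(f,t)\in E}B^{\alpha_ft+\beta_f},\qquad R(E)=B^{v_0}+\sum_{\substack{(f,t)\in E\\ \text{not exit}}}B^{\alpha'_ft+\beta'_f}.$$

**Lemma 4.** *$L(E)=R(E)$ iff $E$ is the set of edges of an accepting path.*

*Proof.* A vertex is the source of at most one edge of each family, and the target of at most one. Each power of $B$ therefore occurs fewer than $B$ times in either sum. By uniqueness of base-$B$ expansions, $L(E)=R(E)$ iff in $E$ the out-degree exceeds the in-degree by one at $v_0$ and equals it at every other vertex.

An accepting path has this property. Conversely, if $E$ has it, follow edges of $E$ from $v_0$. Every vertex reached has an outgoing edge, so by finiteness and acyclicity we arrive at an exit edge. Remove this path. In the remaining set, every source of an edge has an incoming edge. If that set were nonempty, we could walk backwards in it forever, which is impossible. ∎

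### 7.2 The Agents

Let $D=\{a,b,o,s,1,\dots,k\}$, and let $u_a,u_b$ be as in (1). The signal $\mathit{stop}$ is the crisp constraint $x\neq s$, which costs $\infty$ at $s$ and $0$ elsewhere. For each pair $(n,c)$ needed below, declare $\mathit{grow}_{n,c}::G_{n,c}$, where
$$G_{n,c}\equiv\mathbf{now}\ \mathit{stop}\ \mathbf{then}\ \mathbf{tell}(c)\ \mathbf{else}\ (\underbrace{\mathit{grow}_{n,c}\parallel\dots\parallel\mathit{grow}_{n,c}}_{n}).$$
While the signal is absent, $G_{n,c}$ becomes $n$ copies of itself in one step (rules R14, R5 and R17). So a copy that is present $t$ instants before the signal first becomes visible contributes $n^tc$ to the final store.

Let $c_f=e_j$ if the family $f$ comes from $\mathit{out}_j$, and $c_f=\mathit{true}$ otherwise. Put
$$\begin{aligned}
C_f&\equiv G_{B^{\alpha_f},\,B^{\beta_f}u_a}\parallel G_{B^{\alpha'_f},\,B^{\beta'_f}u_b}\parallel\mathbf{tell}(c_f),\\
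F_f&\equiv\mathbf{now}\ \mathit{stop}\ \mathbf{then}\ \mathbf{success}\ \mathbf{else}\ \big(\mathit{emit}_f\parallel(\mathbf{success}\oplus C_f)\big),
\end{aligned}$$
omitting the second component of $C_f$ for the exit family. Declare
$$\mathit{emit}_f::F_f,\qquad \mathit{clock}::\mathit{clock}\oplus\mathbf{tell}(\mathit{stop}).$$
The initial agent is
$$\mathit{clock}\parallel\mathbf{tell}(B^{v_0}u_b)\parallel F_1\parallel\dots\parallel F_I.$$

**Lemma 5.** *The observables of this process are exactly the stores*
$$\mathit{stop}+L(E)\,u_a+R(E)\,u_b+\sum_{(f,t)\in E}c_f,$$
*where $E$ ranges over the finite sets of edges.*

*Proof.* In a successful computation, $\mathit{clock}$ eventually tells $\mathit{stop}$, and no other agent changes the cost of $s$. Let $T$ be the first instant at which the store entails $\mathit{stop}$. It can be arbitrarily large.

At each instant $j=0,\dots,T-1$, the agent $F_f$ reproduces itself and chooses freely whether to create $C_f$. If it does, put the edge $(f,t)$ with $t=T-j-1$ into $E$. This copy of $C_f$ is present at instant $j+1$, which is $t$ instants before $T$. It therefore contributes $B^{\alpha_ft+\beta_f}u_a+c_f$, and also $B^{\alpha'_ft+\beta'_f}u_b$ unless $f$ is the exit family.

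All remaining threads terminate in the step taken at instant $T$, and the store is then as stated. Every subset of $\{1,\dots,I\}\times\{0,\dots,T-1\}$ can be chosen as $E$. ∎

**Theorem 3 (Maximal parallelism).** *The tie sets of flat tsccp processes are exactly the r.e. sets, and possible optimality for these processes is r.e.-complete. Both statements remain true for processes with one signal. Hardness holds for such processes with $|D|=4$.*

*Proof.* Successful computations can be enumerated, which gives both upper bounds. By Lemmas 4 and 5, the tie set of the process above is the output set of the machine. For $k=0$, the value $o$ is optimal in an observable iff $L(E)=R(E)$. So $o$ is possibly optimal iff the machine has an accepting run. ∎

By Proposition 1, the signal cannot be dispensed with.

## 8 Expressiveness and Equivalence

We need the classical weak multiplier (see Hack 1976). For distinct $i,j,l$, consider the following VASS, where $^*$ denotes arbitrary repetition:
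$$(\mathit{out}_j;\mathit{inc}_1)^*;\ \big(\mathit{out}_l;(\mathit{dec}_1;\mathit{inc}_2;\mathit{out}_i)^*;(\mathit{dec}_2;\mathit{inc}_1)^*\big)^*;\ \mathit{dec}_1^*;\ \mathit{dec}_2^*.$$
Let it also emit the other coordinates freely. Its output set is $\{z\mid z_i\le z_jz_l\}$. The variant that suppresses exactly one execution of $\mathit{out}_i$ has output set $\{z\mid z_i<z_jz_l\}$. A run of this variant with output $z$ makes at most $z_j+2(z_i+1)\le2(|z|+1)$ increments, where $|z|$ is the sum of the coordinates.

**Corollary 1 (Separations).**

1. *Some flat tsccp process with one signal has a set of observables that no flat tsccp-i process has.*
2. *Some blind tsccp-i process with time-outs at most 2 has a set of observables that no untimed flat process has. Nor does any blind tsccp process, or any blind tsccp-i process with time-outs at most 1.*

*Proof.* The observables determine the tie set. For the first claim, apply Theorem 3 to an undecidable r.e. set, which cannot be a Petri set. For the second, apply Theorem 1 to $\{z\mid z_1\le z_2z_3\}$. This set is not semilinear, since multiplication is definable from it. ∎

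These separations exclude all translations between the classes in question that preserve observables, whether or not they are compositional or computable.

**Theorem 4 (Equivalence).** *Equality of observables is undecidable for flat tsccp processes with one signal, and for blind tsccp-i processes with time-outs at most 2. It is decidable for the classes of Proposition 1 and Theorem 2.*

*Proof.* When the tell counts are effectively semilinear, equality of observables is a Presburger sentence.

Let $P$ be the process of Lemma 5 with $k=0$. Let $U$ be a blind sequential process whose observables are the stores $\mathit{stop}+Lu_a+Ru_b$ with $L\ne R$. Then $\mathcal O(P\oplus U)=\mathcal O(U)$ iff the machine has no accepting run.

For *tsccp-i*, consider a system of linear equations and product equations $z_i=z_jz_l$, with $i,j,l$ distinct. Solvability of such systems in $\mathbb N^k$ is undecidable (Matiyasevich 1970). Let $X$ contain the vectors that satisfy the linear equations and $z_i\le z_jz_l$ for every product equation. Let $Y$ contain the vectors with $z_i<z_jz_l$ for some product equation. The system is unsolvable iff $X\subseteq Y$.

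Both sets are effectively Petri sets. For $Y$ we use a choice among the strict multipliers, so each $z\in Y$ is output with at most $2(|z|+1)$ increments. Let $P_X$ and $P_Y$ be the processes of Lemma 1.

Obtain $P$ from $P_X$ by telling $2(e_a+e_b)$ before the controller starts, and adding the same vector to the constraint told for each output operation. Then $\mathrm{Tie}(P)=X$, and an observable $\gamma$ of $P$ with output coordinates $z$ satisfies
$$\gamma(a)\ge\gamma(b)\ge2(|z|+1).$$
Let $Q$ choose between two behaviours. In the first, it sequentially produces any finite store with $\gamma(a)>\gamma(b)$. In the second, it tells $e_a+e_b$ any number of times and then runs $P_Y$. Thus $\mathrm{Tie}(Q)=Y$, and $\mathcal O(P)\subseteq\mathcal O(Q)$ implies $X\subseteq Y$.

Conversely, suppose that $X\subseteq Y$, and let $\gamma\in\mathcal O(P)$. If $\gamma(a)>\gamma(b)$, the first behaviour of $Q$ produces $\gamma$. Otherwise $z\in Y$, so $P_Y$ produces $z$ together with a tie of cost at most $2(|z|+1)\le\gamma(a)$. The second behaviour of $Q$ makes up the difference.

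Hence $\mathcal O(P\oplus Q)=\mathcal O(Q)$ iff the system is unsolvable. ∎

## 9 Related Work

The closest work is that of Bistarelli et al. (2015), who define both languages and prove their models correct and compositional. They do not consider decision problems. For the relative power of the two forms of parallelism they refer to de Boer et al. (2000), who compare maximal parallelism with untimed interleaving. The scheduling policy of *tsccp-i* goes back to de Boer et al. (2004). Corollary 1 compares the flat fragments of the two timed languages directly. We know of no earlier complexity bounds for these fragments.

Nielsen et al. (2002) separate temporal concurrent constraint languages by proving equivalence decidable for some and undecidable for others. Their boundary depends on recursion parameters and scoping. Flat processes have neither local variables nor genuine parameter passing, and our lower bounds rely on the accumulation of costs instead. With an idempotent combination, a flat process has only finitely many observables.

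Clemente et al. (2019) add global time to communication-free processes. They prove that reachability is NP-complete with one clock per process, as it is without time, and EXPTIME-complete in general. Their actions are instantaneous, and their problem involves no costs. Theorem 1 shows that, when unit-time actions compete for one processor, adding timers raises a comparison of two costs from NP to Ackermann-completeness.

Maximal firing is known to make Petri nets Turing-powerful (Burkhard 1983). That result uses transitions that compete for consumable tokens, which our stores do not provide. It is also undecidable whether an indexed language contains a word with equally many occurrences of two letters (Zetzsche 2015; see Ciobanu and Zetzsche 2024). There the branches of a derivation share an arbitrary index word, whereas the agents of Theorem 3 share only a stopping time.

Several of our ingredients have classical origins. Forcing gaps to be filled exactly by a global count is familiar from NP-hardness proofs in scheduling (Garey and Johnson 1979). Scheduling a given precedence graph with delays of at most one was solved by Bernstein and Gertner (1989). A quantity similar to our slack appears in the min–max theorem of Isaak (1994). Lemma 3 provides a certificate that a one-counter automaton can check over all the trees of a grammar.

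The prime encoding in Section 7 is Minsky's. Representing a computation by a cancelling sum of monomials is also a known technique (see Lohrey and Steinberg 2011). The reduction from Diophantine equations in Theorem 4 follows Rabin and Hack (Hack 1976). We need in addition a linear bound on the runs, because our observables reveal the number of increments.

## 10 Conclusion and Future Work

We have characterized the tie sets of flat weighted processes without time, under interleaving and under maximal parallelism, with matching bounds for possible optimality. Blind interleaved processes pass from semilinear sets to all Petri sets when the time-outs grow from 1 to 2. Maximally parallel processes pass from semilinear sets to all r.e. sets when one signal is added.

Two questions remain. Theorem 2 covers only blind processes, and we have not determined whether it extends to flat processes that read the store. Moreover, our lower bounds compare two unbounded costs. They do not settle the complexity of deciding whether a flat *tsccp-i* process has any successful computation, although Lemma 2 shows that this problem is decidable.

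## References

Bernstein, D. and Gertner, I. 1989. Scheduling expressions on a pipelined processor with a maximal delay of one cycle. *ACM TOPLAS 11*, 1.

Bistarelli, S., Gabbrielli, M., Meo, M. C., and Santini, F. 2015. Timed soft concurrent constraint programs: An interleaved and a parallel approach. *Theory and Practice of Logic Programming 15*, 6. arXiv:1403.0461.

Bistarelli, S., Montanari, U., and Rossi, F. 2006. Soft concurrent constraint programming. *ACM Transactions on Computational Logic 7*, 3.

Burkhard, H.-D. 1983. On priorities of parallelism: Petri nets under the maximum firing strategy. In *Logics of Programs and Their Applications*, LNCS 148.

Ciobanu, L. and Zetzsche, G. 2024. Slice closures of indexed languages and word equations with counting constraints. In *LICS*. arXiv:2405.07911.

Clemente, L., Hofman, P., and Totzke, P. 2019. Timed basic parallel processes. In *CONCUR*. arXiv:1907.01240.

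Czerwiński, W. and Orlikowski, Ł. 2021. Reachability in vector addition systems is Ackermann-complete. In *FOCS*.

de Boer, F. S., Gabbrielli, M., and Meo, M. C. 2000. A timed concurrent constraint language. *Information and Computation 161*, 1.

de Boer, F. S., Gabbrielli, M., and Meo, M. C. 2004. A timed Linda language and its denotational semantics. *Fundamenta Informaticae 63*, 4.

Esparza, J. 1997. Petri nets, commutative context-free grammars, and basic parallel processes. *Fundamenta Informaticae 31*, 1.

Garey, M. R. and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Ginsburg, S. and Spanier, E. H. 1966. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics 16*, 2.

Hack, M. 1976. The equality problem for vector addition systems is undecidable. *Theoretical Computer Science 2*, 1.

Isaak, G. 1994. Scheduling rooted forests with communication delays. *Order 11*.

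Leroux, J. 2021. The reachability problem for Petri nets is not primitive recursive. In *FOCS*. arXiv:2104.12695.

Leroux, J. and Schmitz, S. 2019. Reachability in vector addition systems is primitive-recursive in fixed dimension. In *LICS*.

Lohrey, M. and Steinberg, B. 2011. Tilings and submonoids of metabelian groups. *Theory of Computing Systems 48*, 2.

Matiyasevich, Y. 1970. Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR 191*.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Nielsen, M., Palamidessi, C., and Valencia, F. D. 2002. On the expressive power of temporal concurrent constraint programming languages. In *PPDP*.

Parikh, R. 1966. On context-free languages. *Journal of the ACM 13*, 4.

Zetzsche, G. 2015. An approach to computing downward closures. In *ICALP*.
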